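# Closed-form ECM algorithms for irreducible log-linear models: The minimum number of steps

Claude

*Autonomous unpublished manuscript*

## Summary

The ECM algorithm is most convenient when its conditional maximization steps are few and in closed form. We determine how far this can be achieved in irreducible hierarchical log-linear models, and in any log-linear model with an integer design and almost any offsets. Closed form here means that each fitted probability is a rational function of the data, or a root of one. The constraints may be arbitrary, provided they do not depend on the data. We prove that, at almost every parameter value, every such step is locally a restriction of proportional fitting on a partition of the cells. The least number of space-filling closed-form steps is therefore the solution of a combinatorial problem. For $k\ge3$ binary factors with all two-factor interactions it is exactly $\lceil k(k+1)/6\rceil$, asymptotically one third of the number used by iterative proportional fitting. With $q$ levels the limiting fraction is $(q-1)^2/(q^2-q+1)$. For the uniform association model with at least three rows and three columns, no number of closed-form steps is enough.

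*Some key words:* Conditional maximization; Contingency table; Horn uniformization; Iterative proportional fitting; Maximum likelihood degree; Space filling; Steiner triple system.

## 1. Introduction

The ECM algorithm (Meng & Rubin, 1993) avoids a difficult M-step by performing $S$ conditional maximizations, or CM-steps, the $s$th of which holds a preselected function $g_s$ of the parameter fixed. Apart from regularity conditions, its convergence theory asks only that $G=\{g_1,\ldots,g_S\}$ be space filling, so that the steps together can move in every direction. The functions may be nonlinear and need not arise from one partition of the parameter. Meng & Rubin illustrated this freedom with a $2\times2\times2$ table, where iterative proportional fitting gives three closed-form CM-steps. We ask how much more the freedom can yield. Do space-filling closed-form steps always exist, and how few can there be?

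To fix notation, let $\Omega$ be a finite set of cells, $w$ a vector of positive offsets, and $V\subseteq R^\Omega$ a subspace that contains the constants and is spanned by integer vectors. Products, powers and logarithms of vectors are taken cell by cell. We write $1_A$ for the indicator of $A\subseteq\Omega$, and $p(A)=\sum_{x\in A}p_x$. The complete data are multinomial, with cell probabilities in
$$
\Theta=\{p>0:\ p(\Omega)=1,\ \log(p/w)\in V\}.
$$
The natural parameter $\theta$, which is $\log(p/w)$ modulo constants, identifies $\Theta$ with $R^d$, where $d=\dim V-1$. Whatever the pattern of missing data, the E-step produces a table $u$ of expected proportions. From the current value $p$, the $s$th CM-step then maximizes
$$
L(p'\mid u)=\sum_x u_x\log p'_x
$$
over the constraint set $\{p'\in\Theta:g_s(p')=g_s(p)\}$.

One family of closed-form steps is classical (Deming & Stephan, 1940; Csiszár, 1975). Call a partition $\mathcal P$ of $\Omega$ *admissible* if the span $V(\mathcal P)$ of the indicators of its blocks lies in $V$. Let $\Theta_{\mathcal P}(p)$ be the set of $p'\in\Theta$ for which $p'/p$ is constant on each block. The unique maximizer of $L$ over this set is
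$$
p'_x=p_x\,u(B)/p(B)\qquad(x\in B\in\mathcal P).\tag{1·1}
$$
Let $S^*$ be the least number of admissible partitions such that
$$
V(\mathcal P_1)+\cdots+V(\mathcal P_{S^*})=V,\tag{1·2}
$$
with $S^*=\infty$ if there are none. Our main result is that, under a coprimality condition satisfied by every irreducible hierarchical model, no other choice of closed-form steps improves on $S^*$.

The closest earlier work concerns a single maximization. Geiger, Meek & Sturmfels (2006) showed that an undirected graphical model has a rational maximum likelihood estimator exactly when it is decomposable. Huh (2014), building on Kapranov (1991), found the general form of a rational estimator, and Duarte, Marigliano & Sturmfels (2021) gave its statistical version. That form is our starting point, but it does not say which submodels with rational estimators pass through a general point of a given model. Coons, Langer & Ruddy (2022) studied how the choice of partitions in (1·1) affects finite termination when the whole model has a rational estimator. For other models, Endo & Takemura (2009) adjusted several margins at once, and noted that their update is not a projection. Van Dyk & Meng (1997) examined the ordering and grouping of CM-steps. We know of no earlier lower bound, beyond $S\ge2$, that holds for all choices of closed-form steps.

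The idea of the proof is simple. Fitting a submodel to its own fitted values changes nothing, so the Jacobian of a CM-step with respect to the data is idempotent at $u=p$. For a closed-form step this Jacobian is an explicit rational function of $p$. Its idempotence persists when $p$ is continued to complex values, and the poles that then appear can cancel only if the step is built from nested sets of cells.

After three examples in § 2, we give the definitions in § 3 and prove the lower bound in § 4. Section 5 evaluates $S^*$, and § 6 discusses the limits of the results.

## 2. Motivating examples

The first two examples show that iterative proportional fitting can use more steps than necessary. The third shows that closed-form steps may be unavailable altogether. The lower bounds quoted here are proved in §§ 4 and 5, with closed form understood as in Definition 1.

*Example* 1: *No three-way interaction.* Consider this model for an $I\times J\times2$ table, and let a dot denote summation. The usual three steps can be replaced by two:
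$$
p'_{ijl}=p_{ijl}\frac{u_{ij\cdot}}{p_{ij\cdot}},\tag{2·1}
$$
$$
p''_{ij1}=p'_{ij1}\frac{u_{i\cdot1}}{p'_{i\cdot1}},\qquad
p''_{ij2}=p'_{ij2}\frac{u_{\cdot j2}}{p'_{\cdot j2}}.\tag{2·2}
$$
Step (2·2) fits the rows of one layer and the columns of the other, and these sets form an admissible partition. The partition in (2·1) supplies all functions of $(i,j)$, so the remaining rows and columns are obtained by subtraction and (1·2) holds. In particular, Example 2 of Meng & Rubin (1993) needs only two steps. When all three factors have at least three levels, three closed-form steps are necessary.

*Example* 2: *Binary factors with all two-factor interactions.* Code the factors as $x_1,\ldots,x_k\in\{-1,1\}$, put $x_0=1$, and let $\chi_{ab}=x_ax_b$. Then $V$ has basis $1$ and $\chi_{ab}$ $(0\le a<b\le k)$. For distinct $a,b,c$, the values of $\chi_{ab}$ and $\chi_{ac}$ define a partition into four blocks, with
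$$
V(\mathcal P)=\operatorname{span}(1,\chi_{ab},\chi_{ac},\chi_{bc}).\tag{2·3}
$$
A Steiner triple system on $\{0,\ldots,k\}$, that is a family of triples covering each pair once, therefore gives an ECM algorithm with $k(k+1)/6$ steps. For six factors this means seven steps in place of fifteen, each still fitting four totals. No closed-form algorithm has fewer.

*Example* 3: *Uniform association.* Goodman's (1979) model for an ordered $I\times J$ table is
$$
p_{ij}=\alpha_i\beta_j\gamma^{ij}.\tag{2·4}
$$
The rows and the columns can each be fitted by (1·1), whereas the obvious step for $\gamma$ requires solving a polynomial equation. One might hope to avoid this by letting $\alpha$ and $\beta$ move with $\gamma$ along a well-chosen curve. If $(I-1)(J-1)\ge3$ this is impossible: at almost every parameter value, every closed-form step locally holds $\gamma$ fixed.

## 3. Formal definition of closed-form CM-steps

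Maximizers of $L(\cdot\mid u)$ are unchanged when $u$ is rescaled, so we let $u$ range over all positive vectors. Since our aim is a lower bound, we require a formula only for data near the current fit.

*Definition* 1. Let $p\in N\subseteq\Theta$. Maximization over $N$ is *closed form at $p$* if there are an open neighbourhood $U$ of $p$ in $(0,\infty)^\Omega$, an integer $m\ge1$ and a map $\Psi:U\to N$ such that:

(i) $\Psi(u)$ maximizes $L(\cdot\mid u)$ over $N$ for each $u\in U$;

(ii) each $\Psi_x^m$ is a ratio of real polynomials in $u$ whose denominator does not vanish on $U$.

A CM-step is closed form at $p$ if this holds for its constraint set through $p$.

The formula, its degree and its coefficients may depend on $p$ in any way, and no smoothness of $g_s$ is assumed. Following Meng & Rubin (1993), a feasible direction of $N$ at $\theta$ is a limit of $(\theta_n-\theta)/\|\theta_n-\theta\|$ with $\theta_n\to\theta$ in $N$. The set $G$ is space filling at $\theta$ if the nonnegative combinations of the feasible directions of its constraint sets are dense in $R^d$.

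Our condition on the model involves its complex extension
$$
\mathcal T=\{we^{v}:v\in V+\sqrt{-1}\,V\}.
$$
This is a translate of an algebraic torus, and so an irreducible variety of dimension $d+1$. If integer vectors $a_1,\ldots,a_n$ span $V$, then $p(z)=w\prod_j z_j^{a_j}$ maps the vectors $z$ with nonzero complex coordinates onto $\mathcal T$, with fibres of constant dimension. For $h\in V$, let $f_h(z)=h^{\rm T}p(z)$. This is a Laurent polynomial, and the units among Laurent polynomials are the nonzero multiples of monomials.

*Definition* 2. The model is *coprime* if, for all linearly independent integer vectors $h,h'\in V$, the set
$$
Z(h,h')=\{p\in\mathcal T:h^{\rm T}p=h'^{\rm T}p=0\}
$$
is empty or has codimension at least two in $\mathcal T$. Equivalently, $f_h$ and $f_{h'}$ have no common divisors other than units.

In a hierarchical model, $\Omega$ is a full table whose factors have at least two levels each. The space $V$ is spanned by the functions of $x_F$, as $F$ ranges over a family of sets of factors, called generators, that covers all the factors. The model is *reducible* if the factors can be split into disjoint sets $X,K,Y$ such that $X$ and $Y$ are nonempty, $K$ lies in a generator, and no generator meets both $X$ and $Y$. Complete-data fitting of a reducible model without offsets splits into two smaller problems (Lauritzen, 1996, Ch. 4), so the need for iteration comes from irreducible models. These include the chordless cycles and every model in which each pair of factors lies in a generator.

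**Theorem 1.** *The following models are coprime:*

(a) *every irreducible hierarchical model, with any offsets;*

(b) *the model defined by any given $V$, for almost every $w$;*

(c) *the uniform association model* (2·4).

*Proof.* For (a), use one variable $z_{F,a}$ for each generator $F$ and each combination $a$ of its levels, so that $p_x=w_x\prod_Fz_{F,x_F}$. Let $h\in V$ be nonzero. Let $K$ be the set of factors that are constant on its support, with levels $a_K$, and let $W$ be the set of remaining factors.

The set $K$ lies in a generator. To see this, take successive differences of $h$ in each factor of $K$, between its level in $a_K$ and another level. The result is $h(a_K,\cdot)\ne0$, whereas the operation would annihilate $V$ if no generator contained $K$.

If $W$ is empty, $f_h$ is a unit. Otherwise $f_h$ is a monomial times
$$
\tilde f_h=\sum_x h_xw_x\prod_{F:\,F\cap W\ne\emptyset}z_{F,x_F}.
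$$
This polynomial has one term for each cell of the support, and is homogeneous of degree one in the variables of each generator that occurs. A factorization $\tilde f_h=f_1f_2$ into nonconstant polynomials would therefore divide these generators into two nonempty classes. Since $f_1$ and $f_2$ have no variables in common, every product of a term of $f_1$ and a term of $f_2$ is a term of $\tilde f_h$. A factor of the table belonging to generators of both classes must then have the same level in all terms, and so lies in $K$. Thus $W$ splits into two nonempty sets with no generator meeting both, contrary to irreducibility. Hence $\tilde f_h$ is an irreducible polynomial with at least two terms.

If $f_h$ and $f_{h'}$ have a common nonunit divisor, it follows that $\tilde f_h=c\tilde f_{h'}$ for a constant $c$. The union $W^+$ of the generators meeting $W$ contains every factor, since otherwise $W$, $W^+\setminus W$ and the complement of $W^+$ would reduce the model. Each monomial of $\tilde f_h$ therefore identifies its cell, and $h=ch'$.

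For (b), fix independent $h$ and $h'$, and regard $w$ as a complex variable. For each $z$, the equations $f_h=f_{h'}=0$ are two independent linear equations in $w$, so their solutions $(w,z)$ have codimension at least two. By the theorem on the dimension of fibres, the solutions $z$ have codimension at least two for all $w$ outside a proper algebraic set. There are only countably many pairs $(h,h')$.

For (c), $f_h=\sum h_{ij}\gamma^{ij}\alpha_i\beta_j$ is a bilinear form in $\alpha$ and $\beta$ whose nonzero coefficients are units. If the support of $h$ lies in one row or column, $f_h$ is a unit times a linear form. Otherwise the support contains cells $(i,j)$ and $(i',j')$ in different rows and columns. The corresponding minor is nonzero because $ij+i'j'\ne ij'+i'j$, so the form has rank at least two. In both cases $f_h$ is a unit or is irreducible.

A common nonunit divisor would thus give $f_h=c\mu f_{h'}$ for a monomial $\mu$, with at least two terms on each side. The ratio of the monomials $\alpha_i\beta_j\gamma^{ij}$ of two distinct cells determines both cells. Hence $\mu=1$ and $h=ch'$. □

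## 4. Main properties of closed-form CM-steps

We begin with the form of a single step. Formula (4·1) below is the Horn uniformization of Kapranov (1991) and Huh (2014). We include a short proof because Definition 1 is local and allows roots. Write $D(p)$ for the diagonal matrix with diagonal $p$.

**Lemma 1.** *Suppose that maximization over $N$ is closed form at $p$. Then there is a finite set $H$ of nonzero, pairwise nonproportional integer vectors in $V$, with $h^{\rm T}p\neq0$ for $h\in H$, such that for $u$ near $p$*
$$
\Psi_x(u)=p_x\prod_{h\in H}\left(\frac{h^{\rm T}u}{h^{\rm T}p}\right)^{h_x/m}.\tag{4·1}
$$
*Moreover,*
$$
R(p)D(p)R(p)=R(p),\qquad R(p)=\frac1m\sum_{h\in H}\frac{hh^{\rm T}}{h^{\rm T}p}.\tag{4·2}
$$

*Proof.* A probability vector $p'$ is the unique maximizer of $L(\cdot\mid p')$ in the simplex, so
$$
\Psi(p')=p'\qquad(p'\in N\cap U).\tag{4·3}
$$
Write $\Psi_x^m=\lambda_x\prod_i\phi_i^{h_{ix}}$, where the $\phi_i$ are pairwise nonproportional irreducible polynomials, nonzero at $p$, and the $h_i$ are nonzero integer vectors. The function $u'\mapsto L\{\Psi(u')\mid u\}$ has a maximum at $u'=u$. Hence
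$$
\sum_i(h_i^{\rm T}u)\,\nabla\phi_i(u)/\phi_i(u)=0
$$
near $p$, and so identically. Clearing denominators shows that $\phi_i$ divides each component of $(h_i^{\rm T}u)\nabla\phi_i$. It cannot divide a nonzero derivative of itself, so it is proportional to $h_i^{\rm T}u$. Together with $\Psi(p)=p$, this gives (4·1).

If $a$ is orthogonal to $V$, then $a^{\rm T}\log\{\Psi(u)/p\}=0$. Differentiation gives $\sum_h(a^{\rm T}h)h/(h^{\rm T}u)=0$. The terms have distinct poles, so every $a^{\rm T}h$ is zero, and $H\subset V$. Finally, the Jacobian of (4·1) at $p$ is $D(p)R(p)$. By (4·3), $\Psi\circ\Psi=\Psi$ near $p$, so this matrix is idempotent, which is (4·2). □

The next lemma is the central step. It shows how restrictive (4·2) becomes when one set $H$ has to serve throughout the model.

**Lemma 2.** *Suppose that the model is coprime, and let $H$ be a finite set of nonzero, pairwise nonproportional integer vectors in $V$. If* (4·2) *holds at every $p\in\mathcal T$ where it is defined, then each $h\in H$ is a multiple of the indicator of a set, and any two of these sets are disjoint or nested.*

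*Proof.* For an integer vector $v\in V$ and a complex $\tau\neq0$, multiplication by $\tau^v$ preserves $\mathcal T$. For independent integer vectors $h,h'\in V$, the points $p$ whose curve $\{p\tau^v\}$ meets $Z(h,h')$ lie in a subvariety of dimension at most $\dim\mathcal T-1$. The positive points of such a subvariety form a null set among the positive points of $\mathcal T$. As there are countably many triples $(v,h,h')$, we can fix a positive $p^\circ\in\mathcal T$ such that
$$
p^\circ\tau^v\notin Z(h,h')\quad\text{for all such }v,h,h'\text{ and all }\tau\ne0.\tag{4·4}
$$

Suppose that some $h\in H$ takes two different nonzero values. Then $\phi(\tau)=h^{\rm T}(p^\circ\tau^h)$ has at least two nonzero terms, and so has a root $\tau_0\ne0$. Along the curve $p=p^\circ\tau^h$,
$$
m\operatorname{tr}\{D(p)R(p)\}=\frac{\tau\phi'(\tau)}{\phi(\tau)}+\sum_{h'\in H\setminus\{h\}}\frac{\sum_x(h'_x)^2p_x}{h'^{\rm T}p}.
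$$
The first term has a pole at $\tau_0$, and by (4·4) the others do not. This is impossible, because the trace of an idempotent matrix is its rank. Hence the vectors $h/m$ are $c_A1_A$, where $A$ ranges over a family $\mathcal A$ of distinct nonempty sets and $c_A\ne0$. Equation (4·2) now reads
$$
\sum_{C,C'\in\mathcal A}c_Cc_{C'}\frac{p(C\cap C')}{p(C)p(C')}1_C1_{C'}^{\rm T}=\sum_{C\in\mathcal A}\frac{c_C}{p(C)}1_C1_C^{\rm T}.\tag{4·5}
$$

Suppose that $A,B\in\mathcal A$ are neither disjoint nor nested. Put $p_{\sigma,\tau}=p^\circ\sigma^{1_A}\tau^{1_B}$, and define the negative numbers
$$
\sigma_0=-\frac{p^\circ(B\setminus A)}{p^\circ(A\cap B)},\qquad
\tau_0=-\frac{p^\circ(A\setminus B)}{p^\circ(A\cap B)}.
$$
For nonzero $\sigma$ and $\tau$, the total $p_{\sigma,\tau}(A)$ vanishes exactly when $\tau=\tau_0$, and $p_{\sigma,\tau}(B)$ vanishes exactly when $\sigma=\sigma_0$. Thus both $A$ and $B$ belong to
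$$
\mathcal A_0=\{C\in\mathcal A:p_{\sigma_0,\tau_0}(C)=0\}.
$$
For $C\in\mathcal A\setminus\{A\}$ we can write $p_{\sigma,\tau_0}(A\cap C)=\alpha_C\sigma$ and $p_{\sigma,\tau_0}(C)=\alpha_C\sigma+\beta_C$. Here $\alpha_C+\beta_C\ne0$, by (4·4) with $(v,h,h')=(1_B,1_A,1_C)$.

Multiply (4·5) by $p_{\sigma,\tau}(A)/c_A$ and let $\tau\to\tau_0$. For all but finitely many $\sigma$ we obtain
$$
1_Ay(\sigma)^{\rm T}+y(\sigma)1_A^{\rm T}=(1-c_A)1_A1_A^{\rm T},\qquad
y(\sigma)=\sum_{C\ne A}c_C\frac{\alpha_C\sigma}{\alpha_C\sigma+\beta_C}1_C.
$$
The linear map $y\mapsto1_Ay^{\rm T}+y1_A^{\rm T}$ is one-to-one, so $y(\sigma)$ is constant. The fraction in its $C$th term equals $\sigma/(\sigma-\sigma_0)$ if $C\in\mathcal A_0$, and has no pole at $\sigma_0$ otherwise. Therefore
$$
\sum_{C\in\mathcal A_0\setminus\{A\}}c_C1_C=0.
$$
Exchanging the roles of $A$ and $B$ shows that the sum over $\mathcal A_0\setminus\{B\}$ is also zero. Subtraction gives $c_A1_A=c_B1_B$, which contradicts $A\ne B$. □

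Because there are only countably many formulae of type (4·1), a formula that works at a typical point must satisfy (4·2) everywhere. This gives our main structural result.

**Theorem 2.** *Every coprime model has a null set $E\subset\Theta$ with the following property. If $p\notin E$ and maximization over $N$ is closed form at $p$, then there is an admissible partition $\mathcal P$ such that all points of $N$ sufficiently near $p$ belong to $\Theta_{\mathcal P}(p)$.*

*Proof.* For each pair $(H,m)$, clearing denominators turns (4·2) into homogeneous polynomial equations in $p$. These hold either on all of $\mathcal T$ or only on a null subset of $\Theta$. Let $E$ be the union of the countably many null sets that arise.

If $p\notin E$, the pair supplied by Lemma 1 satisfies the hypothesis of Lemma 2. The resulting sets $A$ are pairwise disjoint or nested, so the span of $1$ and the vectors $1_A$ is closed under multiplication. It therefore contains the indicator of each block of the partition $\mathcal P$ generated by these sets. This span lies in $V$, so $\mathcal P$ is admissible. For $p'\in N$ near $p$, (4·1) and (4·3) show that $p'/p=\Psi(p')/p$ is constant on each block. □

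The set $E$ depends only on the model, so the same null set serves for every choice of $G$.

**Theorem 3.** (a) *If $S^*<\infty$, there is an ECM algorithm with $S^*$ CM-steps that are closed form and space filling at every $p\in\Theta$.*

(b) *Suppose that the model is coprime, that $p\notin E$, and that an ECM algorithm has $S<S^*$ CM-steps, all closed form at $p$. Then it is not space filling at $p$. Moreover, there are tables of proportions $u$ for which $p$ solves all $S$ conditional maximizations but is not a stationary point of $L(\cdot\mid u)$.*

*Proof.* In the natural parameter, $\Theta_{\mathcal P}(p)$ is an affine subspace whose direction is $V(\mathcal P)$ modulo constants. Part (a) follows from (1·1) and (1·2), with $g_s$ a linear function of $\theta$ of full rank whose kernel is the direction for $\mathcal P_s$.

For (b), let $\mathcal P_1,\ldots,\mathcal P_S$ be given by Theorem 2. All feasible directions lie, modulo constants, in $\sum_sV(\mathcal P_s)$. This is a proper subspace of $V$, so $G$ is not space filling.

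Choose a nonzero $v\in V$ orthogonal to this subspace in the inner product $\sum_xp_xv_xv'_x$, and let $u=p(1+\varepsilon v)$ for small $\varepsilon>0$. Then $u(B)=p(B)$ for every block, so $p$ is the unique maximizer over each $\Theta_{\mathcal P_s}(p)$. The output $\Psi(u)$ of the $s$th step is near $p$, so it lies in that set, and its likelihood is at least that of $p$. It therefore equals $p$. The derivative of $L$ at $p$ in the direction $v$ is nevertheless $v^{\rm T}(u-p)=\varepsilon\sum_xp_xv_x^2>0$. □

The steps in part (a) have unique maximizers, so Theorem 3 of Meng & Rubin (1993) applies to them under its regularity conditions. When $S^*=\infty$, part (b) excludes every closed-form algorithm.

**Corollary 1.** *In each of the following cases, for almost every $p$, no finite set of CM-steps is both closed form and space filling at $p$:*

(a) *$V$ is not spanned by indicator vectors, and $w$ lies outside a null set;*

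(b) *the model is* (2·4), *with $(I-1)(J-1)\ge3$.*

*Proof.* By Theorems 1 and 3, it is enough to show that $S^*=\infty$, which is immediate in (a). In (b), let $h_{ij}=a_i+b_j+\kappa ij$ be an indicator. Then $\kappa=h_{11}-h_{12}-h_{21}+h_{22}$ is an integer, while
$$
(I-1)(J-1)|\kappa|=|h_{11}-h_{1J}-h_{I1}+h_{IJ}|\le2.
$$
Hence $\kappa=0$, and $\gamma$ is constant on every $\Theta_{\mathcal P}(p)$. □

## 5. The minimum number of CM-steps

It remains to calculate $S^*$. For a hierarchical model, let $M$ be the number of cells in the largest marginal table of a generator. The following lemma is a standard support bound; see Nisan & Szegedy (1994) for binary factors.

**Lemma 3.** *In a hierarchical model, every nonzero $h\in V$ is nonzero on at least a fraction $1/M$ of the cells. Consequently an admissible partition has at most $M$ blocks, and*
$$
S^*\ge d/(M-1).\tag{5·1}
$$

*Proof.* Let $F$ be a maximal set of factors with a nonzero term in the analysis-of-variance expansion of $h$. It lies in a generator. Suitable successive differences of $h$ in the factors of $F$ give a nonzero constant, whatever the levels of the other factors. For each choice of those levels, $h$ is therefore nonzero at some $x_F$. Inequality (5·1) follows because every $V(\mathcal P)$ contains the constants. □

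By Theorem 2, at almost every point of an irreducible model, no closed-form step can therefore move more parameters than the largest step of iterative proportional fitting. We can now complete Example 1.

**Corollary 2.** *For the model of no three-way interaction, $S^*=2$ if some factor is binary, and $S^*=3$ otherwise.*

*Proof.* The space $V$ is not closed under multiplication, so $S^*\ge2$. Example 1 and the three margins give the upper bounds. If no factor is binary, partitions satisfying (1·2) restrict to partitions satisfying (1·2) on a $3\times3\times3$ subtable. There $d=18$ and $M=9$, so (5·1) gives $S^*\ge3$. □

Now consider $k$ factors with $q$ levels each. Let $V_r$ be the span of the functions of at most $r$ factors, and write $S^*(k,q,r)$ for $S^*$ when $V=V_r$. For $2\le r<k$ this model is irreducible, so $S^*(k,q,r)$ is the minimum over all closed-form ECM algorithms in the sense of Theorem 3. Iterative proportional fitting uses $\binom kr$ steps.

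**Theorem 4.** *For every $k\ge3$, $S^*(k,2,2)=\lceil k(k+1)/6\rceil$.*

*Proof.* The lower bound is (5·1) with $M=4$. For the upper bound we use the notation of Example 2 and one further type of partition. For distinct $a,b,c,e$, split $\{\chi_{ab}=1\}$ according to $\chi_{ac}$, and split $\{\chi_{ab}=-1\}$ according to $\chi_{ae}$. Then
$$
V(\mathcal P)=\operatorname{span}(1,\ \chi_{ab},\ \chi_{ac}+\chi_{bc},\ \chi_{ae}-\chi_{be}).\tag{5·2}
$$

All the $\chi$'s within a set of two or three indices are spanned by one partition. For four indices, (5·2) and the triple $\{a,c,e\}$ suffice. For five, four triples of the pattern $123,145,245,345$ suffice. In each case the number of partitions is one third of the number of pairs, rounded up. It is therefore enough to cover each pair of the $n=k+1$ indices exactly once, using sets of sizes three and four and at most one set of size two or five.

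For every $v\equiv3\pmod6$ there is a Steiner triple system on $v$ points whose triples fall into $(v-1)/2$ classes, each of which partitions the points (Ray-Chaudhuri & Wilson, 1971). Write $n=v+j$ with $0\le j\le5$. If $j\le(v-1)/2$, attach each of the $j$ extra points to all the triples of a different class, and, if $j\geq2$, take the extra points as one more set. This deals with all $n\ge4$ except $5,6,7,8$ and $14$.

For $n=5$ use a single set, and for $n=7$ use the Fano plane. For $n=14$ delete two points from the affine plane of order four, which leaves lines of sizes three and four and one line of size two.

For $n=8$ delete a point from the triple system on nine points. This leaves eight triples and four disjoint pairs. Given the triples, one partition (5·2) supplies two of these pairs, $\{a,c\}$ and $\{b,e\}$, so ten partitions suffice.

For $n=6$ use (5·2) with $(a,b,c,e)=(0,i,i+1,i+2)$, where the indices $1,\ldots,5$ are read cyclically. These five partitions supply every $x_i$, and hence every $x_ix_{i+1}$ and $x_ix_{i+2}$. □

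For $q\ge3$ the bound (5·1) is not asymptotically sharp, because partitions with many blocks must spend some of their dimensions on main effects. Define the *weight* of a set of cells as $q^2$ times the fraction of the table that it occupies. A *marginal cell*, meaning a set $\{x_i=a,x_j=b\}$ with $i\neq j$, has weight one.

**Lemma 4.** *If $1_A\in V_2$ and $A$ has weight less than $q-1$, then $A$ is a disjoint union of marginal cells.*

*Proof.* We use induction on the number of factors on which $1_A$ depends. If there are none, $A$ is empty. Otherwise suppose that it depends on $x_1$, and let $A_a=\{x:(a,x_2,\ldots,x_k)\in A\}$ have weight $\omega_a$. The weight $\omega$ of $A$ is the mean of the $\omega_a$. Label the levels so that $\omega_0$ is the smallest; then $\omega_0<q-1$.

The function $\delta_a=1_{A_a}-1_{A_0}$ lies in $V_1$, does not involve $x_1$, and takes values in $\{-1,0,1\}$. Its range, that is its maximum minus its minimum, is the sum of the ranges of its additive components, and these are integers. Hence either it depends on at most one factor, or
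$$
\delta_a=1-1_{\{x_i\in X\}}-1_{\{x_j\in Y\}}
$$
for two factors $i,j$ and nonempty proper sets of levels $X,Y$. In either case $\{\delta_a=-1\}\subseteq A_0$.

In the second case $\omega_0\ge|X||Y|$ and $\omega_a-\omega_0=q(q-|X|-|Y|)$. Then
$$
\omega\ge\omega_0+(\omega_a-\omega_0)/q\ge q-1+(|X|-1)(|Y|-1),
$$
which is excluded. Thus every $\delta_a$ depends on at most one factor. It cannot take the value $-1$, since that would give $\omega_0\ge q$. Hence $A$ is the disjoint union of $A_0$ and the sets $\{x_1=a,\delta_a=1\}$. The latter are disjoint unions of marginal cells, and the induction hypothesis applies to $A_0$. □

**Theorem 5.** *For each fixed $q\ge2$, as $k\to\infty$,*
$$
S^*(k,q,2)=\frac{(q-1)^2}{q^2-q+1}\binom k2+O(k).
$$
*The first term on the right is a lower bound for every $k\ge3$.*

*Proof.* The quotient $V_2/V_1$ has dimension $(q-1)^2\binom k2$. For the lower bound we show that the image of $V(\mathcal P)$ in it has dimension at most $q^2-q+1$ for every admissible $\mathcal P$. Every block has weight at least one, by Lemma 3. If some block has weight at least $q-1$, there are at most $q^2-q+2$ blocks, and the claim follows because the constants lie in $V_1$.

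Otherwise, by Lemma 4, we may refine $\mathcal P$ into $q^2$ marginal cells. Disjoint marginal cells must specify different levels of a shared factor. The pairs of factors that occur therefore either contain a common factor or are the three pairs of a triple.

The second alternative is impossible. Call the three factors $1,2,3$, and take the level of $x_1$ from a block of type $12$, that of $x_2$ from a block of type $23$, and that of $x_3$ from a block of type $13$. A cell with these levels lies in no block, because blocks of different types never use the same level of their shared factor. Hence there is a common factor. The indicators of its $q$ levels lie in both $V(\mathcal P)$ and $V_1$, and the image has dimension at most $q^2-q$.

For the upper bound, label the levels $0,\ldots,q-1$. For any levels $\alpha$ and $\beta$, the marginal cells $\{x_i=a,x_j=b\}$ with $a\ne\alpha$ and $b\ne\beta$ span the interaction of $i$ and $j$ modulo $V_1$. For distinct factors $i,j,l$ and levels $\alpha,\beta,\gamma$, the sets
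$$
\begin{gathered}
\{x_i=a,x_j=b\}\quad(a\ne\alpha,\ b\ne\beta),\\
\{x_i=\alpha,x_l=c\}\quad(c\ne\gamma),\qquad\{x_j=\beta,x_l=\gamma\}
\end{gathered}\tag{5·3}
$$
are disjoint. With the complement of their union they form an admissible partition.

Take $(q-1)^2$ factors $i$, indexed by the pairs $(\beta,\gamma)$ of nonzero levels. Take $q-1$ other factors $j$, indexed by the nonzero levels $\alpha$, and one further factor $l$. Use (5·3) once for each pair $(i,j)$, with the levels given by their indices. The first family in (5·3) spans the interaction of $i$ and $j$. As $j$ varies, the second spans that of $i$ and $l$, and as $i$ varies, the third spans that of $j$ and $l$. Thus $(q-1)^3$ partitions deal with all the edges of a complete tripartite graph having $e=(q-1)(q^2-q+1)$ edges.

By Wilson (1976), for any fixed graph with $e$ edges and all sufficiently large $k'\equiv1\pmod{2e}$, the edges of the complete graph on $k'$ vertices can be partitioned into copies of that graph. Apply this with $k-2e<k'\le k$. The $O(k)$ remaining pairs and the $k$ main effects are supplied by their own margins. □

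For interactions of higher order we obtain the leading constant to within a factor $q/(q-1)$.

**Theorem 6.** *For fixed $q\ge2$ and $r\ge2$, as $k\to\infty$,*
$$
\left(1-\frac1q\right)^{r}\binom kr\le S^*(k,q,r)\le\left(1-\frac1q\right)^{r-1}\binom kr+O(k^{r-1}).
$$

*Proof.* The lower bound follows from (5·1), since $d\ge(q-1)^r\binom kr$ and $M=q^r$.

For the upper bound, let $F$ be a set of $r-1$ factors, and let $n_F$ be the number of factors $l>\max F$. Assign to each such $l$ a combination $o(l)$ of the levels of $F$, using the $q^{r-1}$ combinations as evenly as possible. For each combination $a$, list the factors $l$ for which $a$ differs from $o(l)$ in every coordinate. Each list has at most $(q-1)^{r-1}\lceil n_F/q^{r-1}\rceil$ entries.

The $j$th partition for $F$ splits each set $\{x_F=a\}$ according to the $j$th factor on its list, if there is one. For each $l$, these partitions contain the blocks $\{x_F=a,x_l=c\}$ for all $c$ and all $a$ that differ from $o(l)$ in every coordinate. Those blocks span the interaction of $F\cup\{l\}$ modulo $V_{r-1}$. Now sum over $F$, using $\sum_Fn_F=\binom kr$, and add the $\binom k{r-1}$ margins that span $V_{r-1}$. □

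## 6. Discussion

Neither coprimality nor the exceptional set can simply be removed from Theorem 2. The independence model for a two-way table is reducible, and it is fitted in one closed-form step although $S^*=2$. In an irreducible model without offsets, every decomposable submodel passes through the uniform table and has a rational estimator. Large closed-form steps can thus exist at special points, but they cannot be extended to general points of the model.

Definition 1 does not cover formulae that add radicals to other terms. The $2\times2\times2$ model can be fitted by solving a cubic equation (Bartlett, 1935), so the counts would change if all solutions by radicals were admitted. Our convention agrees with that of Meng & Rubin (1993), who regard this model as having no closed-form estimate. The complete-data model is also held fixed, so the bounds do not apply to algorithms that introduce further latent variables. Nor do they apply to updates that increase the likelihood without maximizing it over a constraint set, such as those of Darroch & Ratcliff (1972) and Endo & Takemura (2009). For the models of Corollary 1, some departure from closed-form ECM is unavoidable, for instance a one-dimensional numerical step as in Meng & Rubin's gamma example.

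Finally, we have counted steps per iteration, and we make no claim that the shortest cycle needs the fewest iterations. We have not determined the leading constant in Theorem 6 for $r\ge3$, or the minimum number of steps for reducible models that are not coprime.
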